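\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HFO}{H_{\mathrm{FO}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Exact Coherence Formulas for Two Deterministic Scale-free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network coherence measures how far noise pushes the agents of a consensus protocol from their average. Yi, Zhang, and Patterson determined the first-order coherence of the pseudofractal scale-free web and of the 4-clique motif scale-free network, and showed that it tends to $25/84$ and $39/176$, respectively. Their derivation, like its later extensions, tracks several types of vertex pairs and solves three coupled recursions. In this paper, we give a short, self-contained proof that computes no resistance distance. We first write the coherence as a sum of variances. We then delete the youngest vertices and pass their weight to their parents, which changes this sum by one scalar rule. Finally, we add three geometric series. This gives the exact coherence at every generation for both networks, and for every network grown from an edge by repeatedly completing all edges to cliques of a fixed size $r\ge3$. It also corrects a factor of two in one printed formula.
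\end{abstract}

\section{Introduction}

In a consensus protocol, each agent moves its state toward the states of its neighbors. Under white noise the agents keep fluctuating, and their mean steady-state variance about the average is called the network coherence~\cite{BaJoMiPa12}. It depends on all nonzero Laplacian eigenvalues, so exact values are available only for special graphs.

Yi, Zhang, and Patterson~\cite{YiZhPa18} presented evidence that coherence stays bounded in scale-free networks with cycles of many lengths. Their main analytical result is a pair of exact formulas, one for the pseudofractal scale-free web $\mathcal F_g$~\cite{DoGoMe02} and one for the 4-clique motif scale-free network $\mathcal T_g$. The first is taken from a theorem of Yang and Klein~\cite{YaKl15}. The second rests on a five-case description of resistance distances and on recursions for three Kirchhoff indices, whose derivations are omitted in~\cite{YiZhPa18}.

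Three indices are needed there because deleting a generation of vertices turns an unweighted sum over vertices into a weighted one. This suggests allowing vertex weights from the start. Can a single weighted quantity then be followed through the whole construction?

In this paper, we show that it can. First, we define a weighted version of the coherence. Then, we find how it changes when one generation is deleted (Lemma~\ref{step}) and read off the weights by symmetry (Lemma~\ref{mass}). Finally, we sum the changes. The outcome is a formula valid for every fixed clique size $r\ge3$ (Theorem~\ref{main}), whose cases $r=3$ and $r=4$ are the two results of~\cite{YiZhPa18} (Theorems~\ref{thmF} and~\ref{thmT}). An equivalent formula for general $r$ is known~\cite{ZhXuZhKaCh22}; our contribution is the proof.

\section{Preliminaries}

In this section, we fix notation, express the coherence as a trace, and review earlier derivations.

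\subsection{Graph and Matrix Notation}

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ vertices and $M$ edges. Its Laplacian matrix $\mathbf L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$. The \emph{energy} of a function $f\colon V\to\mathbb R$ is
\[
\En_G(f)=f^\top\mathbf Lf=\sum_{\{u,v\}\in E}\big(f(u)-f(v)\big)^2 .
\]
It defines an inner product on the $(N-1)$-dimensional space of functions modulo constants. For a probability vector $p$ on $V$, the variance
\[
\Var_p(f)=\sum_v p(v)f(v)^2-\Big(\sum_v p(v)f(v)\Big)^2
\]
is a quadratic form on the same space.

\subsection{First-Order Noisy Consensus Dynamics}

The states of the agents obey $\mathrm dX=-\mathbf LX\,\mathrm dt+\mathrm dW$, where $W$ is a standard Wiener process in $\mathbb R^N$. The component of $X$ along a unit eigenvector for $\lambda_i>0$ has steady-state variance $1/(2\lambda_i)$. Hence the first-order coherence is~\cite{BaJoMiPa12,YiZhPa18}
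\[
\HFO(G)=\frac1{2N}\sum_{i=1}^{N-1}\frac1{\lambda_i}.
\]

Choose any $\En_G$-orthonormal basis $f_1,\dots,f_{N-1}$ of the functions modulo constants, and put
\begin{equation}\label{phi}
\Phi(G,p)=\sum_{i=1}^{N-1}\Var_p(f_i).
\end{equation}
This is the trace of the form $\Var_p$ with respect to the inner product $\En_G$, so it does not depend on the basis. Taking for $f_i$ the orthonormal Laplacian eigenvectors divided by $\sqrt{\lambda_i}$ gives
\begin{equation}\label{uniform}
\Phi(G,p)=2\HFO(G)\qquad\text{when $p$ is uniform.}
\end{equation}

\subsection{Related Work}

The coherence equals $R(G)/(2N^2)$, where the Kirchhoff index $R(G)$ is the sum of the resistance distances over all unordered vertex pairs~\cite{KlRa93}. Yang and Klein~\cite{YaKl15} computed $R$ for iterated triangulations, together with its additive and multiplicative degree-weighted versions. Their scheme was adapted to $\mathcal T_g$ in~\cite{YiZhPa18}. Wang \emph{et al.}~\cite{WaYiXuZh20} introduced the family with arbitrary clique size. Zhu \emph{et al.}~\cite{ZhXuZhKaCh22} found its Kirchhoff index from five lemmas on resistance distances, Foster's theorem, a sum rule, and the same three indices. A spectral treatment~\cite{ZhXuLiZhKa22} passes through the eigenvectors of the normalized adjacency matrix and three sums of hitting times.

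The tools used below are classical. Splitting a function into a midpoint interpolation and local corrections is the idea behind L\'evy's construction of Brownian motion, hierarchical bases~\cite{Ys86}, and harmonic extension on fractals~\cite{Ki01}. The energy factor $r/2$ below appears as a Schur complement in~\cite{ZhXuZhKaCh22}. Eliminating the youngest vertices while updating mass parameters is the renormalization method used for spectral dimensions in~\cite{HwYuLeKaKi10,BiDo19}. The quantity $\Phi$ is a vertex-weighted Kirchhoff index, and a related trace calculation for weights spread along edges appears in~\cite{Su26}. We combine these ideas into one exact scalar recursion.

\section{Network Coherence for Deterministic Scale-free Networks}\label{sec:main}

In this section, we treat all clique sizes at once and then specialize to the two networks of~\cite{YiZhPa18}.

\subsection{Network Construction}

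Fix an integer $r\ge3$, and write $q=r-2$ and $m=r(r-1)/2$. Given a graph $G$, form $G'$ by completing each edge to an $r$-clique with $q$ new vertices. The two ends of the edge are the \emph{parents} of these vertices. Every edge of $G'$ lies in exactly one of the cliques so created.

Let $G_0$ be a single edge, and let step $k$ produce $G_k=G_{k-1}'$. Since $m-1=q(r+1)/2$, the numbers of edges and vertices of $G_k$ are
\begin{equation}\label{size}
M_k=m^k,\qquad N_k=2+q\sum_{j=0}^{k-1}m^j=\frac{2(m^k+r)}{r+1}.
\end{equation}
The network $G_{g+1}$ is $\mathcal F_g$ when $r=3$ and $\mathcal T_g$ when $r=4$.

\subsection{Coherence for Arbitrary Clique Size}

A probability vector $p'$ on $G'$ induces a probability vector $p$ on $G$: each new vertex passes half of its mass to each parent, and the old vertices keep what they have.

\begin{lemma}\label{step}
Let $G$ be connected, with $N\ge2$ vertices and $M$ edges. If $p'$ gives every new vertex of $G'$ the same mass $\nu$, then
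\begin{equation}\label{rec}
\Phi(G',p')=\frac2r\,\Phi(G,p)+\frac{q\nu}{2r}\big[(3-r\nu)M-N+1\big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Extend a function $f$ on $G$ to a function $\tilde f$ on $G'$ by giving each new vertex the average of the values at its parents. Every function on $G'$ is uniquely $\tilde f+\sum_{e\in E}y_e$, where $y_e\in\mathbb R^q$ is supported on the new vertices of the edge $e$.

On the clique of $e=\{u,v\}$, subtract the constant $(f(u)+f(v))/2$. The values become $\pm(f(u)-f(v))/2$ and the entries of $y_e$. An $r$-clique with values $t_1,\dots,t_r$ has energy $r\sum t_i^2-(\sum t_i)^2$. Summing over the cliques gives
\begin{equation}\label{split}
\En_{G'}\Big(\tilde f+\sum_e y_e\Big)=\frac r2\,\En_G(f)+\sum_e\Big(r\|y_e\|^2-(\mathbf 1^\top y_e)^2\Big).
\end{equation}
There are no cross terms, so we can evaluate~\eqref{phi} on each summand separately.

\emph{Extended functions.} By the definition of $p$, the $p'$-mean of $\tilde f$ equals the $p$-mean of $f$. For the second moments, apply $(\frac{s+t}2)^2=\frac{s^2+t^2}2-\frac{(s-t)^2}4$ at each new vertex. This yields
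\[
\Var_{p'}(\tilde f)=\Var_p(f)-\frac{q\nu}4\,\En_G(f).
\]
If $f_1,\dots,f_{N-1}$ are $\En_G$-orthonormal, then the functions $\sqrt{2/r}\,\tilde f_i$ are $\En_{G'}$-orthonormal by~\eqref{split}. Together they contribute
\[
\frac2r\Big(\Phi(G,p)-\frac{q\nu}4(N-1)\Big).
\]

\emph{One clique.} On the vectors $y_e$, the energy has matrix $r\mathbf I-\mathbf 1\mathbf 1^\top$ and the variance has matrix $\nu\mathbf I-\nu^2\mathbf 1\mathbf 1^\top$. Their eigenvalues are $r$ and $\nu$ on the $q-1$ directions orthogonal to $\mathbf 1$, and $2$ and $\nu-q\nu^2$ on $\mathbf 1$. Each of the $M$ cliques therefore contributes
\[
(q-1)\frac\nu r+\frac{\nu-q\nu^2}2=\frac{q\nu}{2r}(3-r\nu).
\]
Adding the contributions proves~\eqref{rec}.
\end{IEEEproof}

Now fix $n\ge1$. Let $p_n$ be uniform on $G_n$, and let $p_{n-1},\dots,p_0$ be the vectors it successively induces on $G_{n-1},\dots,G_0$.

\begin{lemma}\label{mass}
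Let $1\le i\le n$ and $k=n-i+1$. Then $p_k$ gives mass $N_i/(rN_n)$ to every vertex born at step $k$.
\end{lemma}

\begin{IEEEproof}
Let $w$ be such a vertex and $K$ the $r$-clique in which it was born. In the remaining $i-1$ steps, $K$ grows into a copy of $G_i$, which carries mass $N_i/N_n$. When these steps are undone, that mass lands on $K$. By symmetry it is shared equally among the $r$ vertices of $K$. No other mass reaches $w$, because every edge of $G_k$ at $w$ lies in $K$.
\end{IEEEproof}

\begin{theorem}\label{main}
Let $r\ge3$ and $n\ge1$. Put $x=m^n$, $z=(2/r)^n$, $a=(3r+1)x+2r^2$, and $b=2x+r-1$. Then
\begin{equation}\label{closed}
\HFO(G_n)=\frac z8+\frac{1}{8(r+1)(x+r)^2}\left[2\Big(\frac{ax}r-rb\Big)(1-z)+\frac{4a(x-z)}{r^2+r+2}-(r-1)b(xz-1)\right].
\end{equation}
In particular, for fixed $r$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\HFO(G_n)=\frac{(r+2)(3r+1)}{4r(r^2+r+2)}.
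\end{equation}
\end{theorem}

\begin{IEEEproof}
By symmetry $p_0=(\frac12,\frac12)$, so $\Phi(G_0,p_0)=\frac14$. Start from~\eqref{uniform} and apply Lemma~\ref{step} $n$ times, with the masses of Lemma~\ref{mass}. We obtain
\[
2\HFO(G_n)=\frac z4+\frac q{4rN_n^2}\sum_{i=1}^n\Big(\frac2r\Big)^iN_i\Big[N_n(3M_{n-i}-N_{n-i}+1)-N_iM_{n-i}\Big].
\]
By~\eqref{size}, we have $3M_{n-i}-N_{n-i}+1=\big((3r+1)xm^{-i}-r+1\big)/(r+1)$, and the square bracket equals $2(axm^{-i}-rb)/(r+1)^2$. Substituting for $N_i$ and $N_n$ as well gives
\[
\HFO(G_n)=\frac z8+\frac q{8(r+1)(x+r)^2}\sum_{i=1}^n\Big(\frac2r\Big)^i\Big[\Big(\frac{ax}r-rb\Big)+ax\,m^{-i}-b\,m^i\Big].
\]
Since $2m/r=r-1$ and $2rm-4=q(r^2+r+2)$, the three geometric series are
\[
q\sum_{i=1}^n\Big(\frac2r\Big)^i=2(1-z),\qquad
q\sum_{i=1}^n\Big(\frac2{rm}\Big)^i=\frac{4(1-z/x)}{r^2+r+2},\qquad
q\sum_{i=1}^n\Big(\frac{2m}r\Big)^i=(r-1)(xz-1).
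\]
This proves~\eqref{closed}. As $n\to\infty$, we have $x\to\infty$ and $z\to0$, so~\eqref{closed} tends to $\frac{3r+1}{8(r+1)}\big(\frac2r+\frac4{r^2+r+2}\big)$, which is~\eqref{limit}.
\end{IEEEproof}

\subsection{Coherence for Pseudofractal Scale-free Web}

\begin{theorem}\label{thmF}
For $g\ge0$, with $x=3^{g+1}$ and $z=(2/3)^{g+1}$,
\begin{equation}\label{F}
\HFO(\mathcal F_g)=\frac{50x^2+48x-42-z\,(35x^2-90x-225)}{168\,(x+3)^2},
\end{equation}
and $\lim_{g\to\infty}\HFO(\mathcal F_g)=25/84$.
\end{theorem}

\begin{IEEEproof}
Take $r=3$ and $n=g+1$ in Theorem~\ref{main}. Then $a=10x+18$ and $b=2x+2$, so
\[
32(x+3)^2\HFO(\mathcal F_g)=4z(x+3)^2+\Big(\frac{20}3x^2-12\Big)(1-z)+\frac27(10x+18)(x-z)-4(x+1)(xz-1).
\]
Multiplying by $21/4$ gives~\eqref{F}. The limit is~\eqref{limit}.
\end{IEEEproof}

In the notation of~\cite{YiZhPa18}, formula~\eqref{F} reads
\[
\HFO(\mathcal F_g)=\frac{50\cdot3^{3g+3}-35\cdot3^{2g+2}2^{g+1}+48\cdot3^{2g+2}+30\cdot3^{g+2}2^{g+1}-14\cdot3^{g+2}+225\cdot2^{g+1}}{56\cdot3^{g+2}\,(3^{g+1}+3)^2}.
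\]
The arXiv text of~\cite{YiZhPa18} has $112$ in place of $56$. This is a misprint: the triangle $\mathcal F_0$ has $\lambda_1=\lambda_2=3$ and hence coherence $1/9$, whereas $112$ would give $1/18$. The Kirchhoff index and the limit $25/84$ stated there both agree with~\eqref{F}.

\subsection{Coherence for 4-clique Motif Scale-free Network}

\begin{theorem}\label{thmT}
For $g\ge0$, with $x=6^{g+1}$ and $z=2^{-(g+1)}$,
\begin{equation}\label{T}
\HFO(\mathcal T_g)=\frac{39x^2+52x-66-z\,(33x^2-126x-432)}{176\,(x+4)^2},
\end{equation}
and $\lim_{g\to\infty}\HFO(\mathcal T_g)=39/176$.
\end{theorem}

\begin{IEEEproof}
Take $r=4$ and $n=g+1$ in Theorem~\ref{main}. Then $a=13x+32$ and $b=2x+3$, so
\[
40(x+4)^2\HFO(\mathcal T_g)=5z(x+4)^2+\Big(\frac{13}2x^2-24\Big)(1-z)+\frac2{11}(13x+32)(x-z)-3(2x+3)(xz-1).
\]
Multiplying by $22/5$ gives~\eqref{T}. The limit is~\eqref{limit}.
\end{IEEEproof}

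Written in terms of $g$, this is exactly the formula of~\cite{YiZhPa18}:
\[
\HFO(\mathcal T_g)=\frac{3\big(13\cdot2^{2g+1}3^{2g+2}-11\cdot2^g3^{2g+2}+13\cdot2^{g+2}3^g+7\cdot3^{g+2}-11+36\cdot2^{-g}\big)}{88\,(6^{g+1}+4)^2}.
\]

\section{Result Analysis}

The simplification over~\cite{YaKl15,YiZhPa18,ZhXuZhKaCh22} comes from summing over a basis instead of over vertex pairs. The identity~\eqref{split} replaces the case analysis of resistance distances and the sum rule. The count of $N-1$ basis functions replaces Foster's theorem. The weights $p_k$ replace the two auxiliary indices and their recursions. The earlier derivations also supply individual resistance distances, which the coherence does not require and which we do not compute.

Lemma~\ref{step} also shows, without any closed form, why the coherence of $G_n$ is bounded. The new vertices have total mass $q\nu M\le1$, so~\eqref{rec} gives
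\[
\Phi(G',p')\le\frac2r\,\Phi(G,p)+\frac3{2r}.
\]
Each step adds at most a constant, while the parallel paths through the new vertices shrink the earlier contributions by the factor $2/r<1$.

For completeness, we recall the two general bounds in~\cite{YiZhPa18}. Their proofs are already short, we claim nothing new for them, and Section~\ref{sec:main} does not use them. For a connected graph with average distance $\mu$,
\[
\frac{(N-1)^2}{4MN}\le\HFO(G)\le\frac{N-1}{4N}\,\mu .
\]
The lower bound is the arithmetic--harmonic mean inequality for $\lambda_1,\dots,\lambda_{N-1}$, whose sum is $2M$. Equality means that $\mathbf L$ is a multiple of $\mathbf I-\mathbf 1\mathbf 1^\top/N$, that is, $G$ is complete. The upper bound holds because resistance distance is at most graph distance, with equality for all pairs exactly in trees~\cite{KlRa93}. For $\mathcal F_g$ and $\mathcal T_g$ the lower bound tends to $1/8$ and $1/10$, so both limits found above are within a factor $2.4$ of it.

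\section{Conclusion}

We have derived the exact first-order coherence of the pseudofractal scale-free web and the 4-clique motif scale-free network from one weighted recursion and three geometric series. The argument uses only elementary linear algebra and symmetry, and it is the same for every fixed clique size $r\ge3$. It concerns these deterministic networks only; the observations of~\cite{YiZhPa18} on random and real-world networks are numerical and are not addressed here.

\end{document}
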